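\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\dmin}{d_{\min}}

\title{How Much Replay Does Safety Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Szlak and Shamir proposed to steer Q-learning to a safe policy by spending a constant fraction of its updates on biased experience replay. We ask how many replays are necessary. Consider tabular Q-learning in an ergodic MDP, with step sizes $n^{-\omega}$ and order $T^\eta$ exploratory steps among the first $T$. The signs of two explicit margins of the target policy separate three regimes. The least number of replays is an explicit constant times the number of exploratory steps, or has order $T^{\max\{\omega,(\eta+\omega)/(1+\omega)\}}$, or is at least linear. The lower bounds hold for all replay schemes, and one model-free scheme attains both sublinear rates. Apart from ties, sublinear replay suffices exactly when the expected value of the target exceeds the worst-case value of every deviation from it. This covers every policy that is uniquely optimal for a recursive risk-averse criterion. In the middle regime, however, any scheme that makes the Q-values converge needs linearly many replays.
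\end{abstract}

\section{Introduction}
Experience replay \citep{lin,mnih} lets a learner update its values from stored transitions. Whoever selects these transitions has some control over what is learned. Szlak and Shamir \citep{safety} suggested using this control for safety: if the bad outcomes of volatile actions are replayed often, ordinary Q-learning comes to avoid those actions. The update rule is unchanged, and every transition it processes really occurred. Their algorithm replays with a fixed probability $v$, so $T$ real steps come with about $vT/(1-v)$ replays.

Once replay is a means of control, every policy has a price, namely the number of replays needed to make the learner adopt it and keep it. Here we study this price. It need not be linear, because an action that the learner avoids is tried only during exploration, and so the evidence in its favor arrives slowly.

We find three regimes. In the first, every tempting action has an outcome that is bad even if the learner behaves well afterwards. It then suffices to answer each exploratory step with a few replays, and we determine the optimal number exactly.

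In the second regime, some tempting action is dangerous only because of what can happen later. Its value can be pushed down only by first disturbing the values of the target policy itself. These are updated all the time, so holding them down is expensive. The optimal scheme lowers them briefly, passes the pessimism on to the unwanted actions, and raises them again. The resulting cost is sublinear, with an exponent that depends on both the step sizes and the exploration rate.

In the third regime, some deviation guarantees more than the target earns on average, and linear replay is unavoidable.

Two consequences concern safety. Policies that are uniquely optimal for a recursive risk-averse criterion never fall in the third regime, whereas risk-seeking ones can. Also, convergence of the Q-values, the design goal in \citep{safety}, can raise the price of a safe policy from sublinear to linear. This already happens with two states.

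\section{Previous work}
\paragraph{Experience replay} \mbox{ } \\
The closest work is \citep{safety}, which studies convergent replay distributions and gives a sufficient condition for one action to be replaced by a less variable one. It does not bound the amount of replay required. Its limiting operator gives real data the weight $1-v$ at every state-action pair. Along a trajectory this weight is also multiplied by the frequency with which the pair is visited, which is why a vanishing fraction of replay can matter. We do not rely on the convergence theorem of that paper. Rates for uniform replay are given in \citep{uniform}. Prioritized replay \citep{schaul} also distorts the outcome distribution of a pair, and \citep{selfselection} studies how to remove this distortion.

\paragraph{Teaching and poisoning} \mbox{ } \\
Zhang et al.\ \citep{adaptive,tdim} force a policy on Q-learning by altering its rewards. Our notion of success is adapted from \citep{adaptive}. Sublinear attack costs are known for attackers who alter rewards, transitions or actions \citep{rakhsha,liulai,rangi}, and \citep{linearmdp} characterizes when reward poisoning is possible in linear MDPs. A replay scheme can neither alter nor suppress a real transition, so these results do not apply to it.

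The idea of pushing an unwanted action just below the target comes from this literature \citep{jun,adaptive}, and our first regime is its analogue for replay. The second regime is different. The usual route to sublinear cost leaves the target's own actions untouched \citep{rakhsha,rangi}, whereas here they must be manipulated infinitely often. Attacks using only genuine data have been demonstrated for supervised learning \citep{ordering}. We know of no earlier matching bounds on the number of replays needed to enforce a policy.

\paragraph{Safe reinforcement learning} \mbox{ } \\
Recursive criteria for safety include Heger's worst-case criterion \citep{heger}, the asymmetric updates of \citep{mihatsch}, and nested risk measures \citep{rusz}. Heger's value function turns out to mark the boundary of sublinear replay. Its role resembles that of the minmax value in the folk theorem for repeated games \citep{folk}. The persistence of pessimism about avoided actions is known as the hot stove effect \citep{stove}.

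\section{Setting and algorithm}
\subsection{Setting}
The MDP has finite state and action sets $S$ and $A$, with $|A|\ge2$, and discount factor $\gamma\in(0,1)$. Put $B=1/(1-\gamma)$. Trying a pair $x=(s,a)$ produces an \emph{outcome} $y=(r,s')$, drawn from a law $q(\cdot|x)$ with finite support $Y(x)\subset[0,1]\times S$.

\begin{assumption}\label{ass}
Every deterministic stationary policy induces an irreducible Markov chain.
\end{assumption}

The learner holds a table $Q$, initialized in $[0,B]^{S\times A}$, and counts $n(x)$, initialized at zero. The \emph{backup} of an outcome is $z_Q(y)=r+\gamma\max_bQ(s',b)$. An update with $(x,y)$, whether real or replayed, is
\[
n(x)\leftarrow n(x)+1,\qquad Q(x)\leftarrow Q(x)+n(x)^{-\omega}\big(z_Q(y)-Q(x)\big).
\]
These are the usual polynomial step sizes \citep{evendar}, with $\omega\in(1/2,1)$. All entries and backups stay in $[0,B]$.

Round $t=1,2,\dots$ has two parts. First, a \emph{replay scheme} performs finitely many updates with stored transitions. Then the learner takes a \emph{real step}. With probability $\epsilon_t=t^{\eta-1}$, where $\eta\in(0,1)$, it explores by drawing a uniform action, and otherwise it acts greedily. It updates with the observed transition and stores it.

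A scheme may be randomized, know the MDP, and see the entire past. Let $R_T$ be its number of replays in the first $T$ rounds, and let $E_T=\sum_{t\le T}\epsilon_t\sim T^\eta/\eta$.

Fix a deterministic target policy $\pi$, with stationary distribution $\mu$ and value functions $V^\pi,Q^\pi$. We call the pairs $(s,\pi(s))$ \emph{on-policy}. The other pairs are \emph{deviations}, and form the set $D$. A table is \emph{$\pi$-greedy} if $Q(s,\pi(s))>Q(s,a)$ for all $(s,a)\in D$. A scheme \emph{teaches} $\pi$ if, almost surely, the table is $\pi$-greedy at the start of all but finitely many real steps.

For $x=(s,a)\in D$, define the expected gain and the worst one-step loss from deviating:
\[
g(x)=Q^\pi(x)-V^\pi(s),\qquad d(x)=V^\pi(s)-\min_{y\in Y(x)}\big(r+\gamma V^\pi(s')\big).
\]
Heger's worst-case table $Q^-$ and the best-case value $V^+$ of $\pi$ are the unique solutions of
\[
Q^-(x)=\min_{y\in Y(x)}z_{Q^-}(y),\qquad V^+(s)=\max_{y\in Y(s,\pi(s))}\big(r+\gamma V^+(s')\big).
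\]
Our results are stated in terms of the margins
\begin{gather*}
\dmin=\min_{x\in D}d(x),\qquad m=\min_{(s,a)\in D}\big(V^\pi(s)-Q^-(s,a)\big),\\
m^+=\min_{(s,a)\in D}\big(V^+(s)-Q^-(s,a)\big),
\end{gather*}
and the exponent
\[
\kappa=\max\Big\{\omega,\ \frac{\eta+\omega}{1+\omega}\Big\}\in(\eta,1).
\]
We always have $m\le m^+$, and $\dmin\le m$ whenever $\dmin>0$ (appendix~\ref{app:pre}).

\subsection{Q-learning with replay in bursts}
Call a stored outcome $y$ of $x$ \emph{bad} if $z_Q(y)<Q(x)-\tau$, and \emph{good} if $z_Q(y)>Q(x)+\tau$. The \emph{worst} outcome of $x$ is a stored outcome with the smallest backup. These notions refer to the current table and are re-evaluated after every update. Algorithm~\ref{alg} first tries a local correction. If that fails, it runs a \emph{burst} with three phases.

\begin{algorithm}[ht]
\caption{The replays of round $t$}\label{alg}
\begin{algorithmic}
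\STATE input: target policy $\pi$, tolerance $\tau>0$
\STATE \textbf{Correct:} while some $(s,a)\in D$ with $Q(s,a)\ge Q(s,\pi(s))$ has a bad outcome, replay its worst outcome.
\IF{the table is not $\pi$-greedy}
\STATE \textbf{Lower:} while some pair has a bad outcome, replay its worst outcome.
\STATE \textbf{Harden:} while some stored $x\in D$ has $n(x)<t^\kappa$, replay its worst outcome.
\STATE \textbf{Raise:} while some on-policy pair has a good outcome, replay that outcome.
\ENDIF
\end{algorithmic}
\end{algorithm}

Hardening shrinks the step sizes of the deviations, so that later exploration erodes their low values slowly. The first lemma describes the effect of a burst.

\begin{lemma}\label{lem:burst}
All loops of algorithm~\ref{alg} terminate. A burst in round $t$ makes at most $2|S|(B/\tau)(t+R_t)^\omega$ on-policy replays. If every possible transition has been stored, then after the burst
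\[
Q(x)\le Q^-(x)+\tau B,\qquad n(x)\ge t^\kappa,\qquad Q(s,\pi(s))\ge V^+(s)-\tau B
\]
for all $x\in D$ and $s\in S$.
\end{lemma}

The stopping conditions of the loops are approximate Bellman inequalities, and these imply the bounds. See appendix~\ref{app:burst}.

\subsection{The replay cost of a policy}
The main tool is a limitation shared by all schemes. Call a round \emph{$\delta$-calm} if
\[
|Q(s,\pi(s))-V^\pi(s)|\le\delta\quad\text{for all }s
\]
holds for every table occurring in the round, including those between replays. The next lemma says that each departure from calm costs order $t^\omega$ replays, and that its effect lasts for only order $t^\omega$ rounds.

\begin{lemma}\label{lem:calm}
For every $\delta>0$ there are deterministic constants $K,\theta,C>0$ such that, for any scheme that teaches $\pi$, the following hold almost surely.
\begin{enumerate}
\item[(i)] For all large $t$ with $R_t\le t$: if rounds $[t-Kt^\omega,t]$ contain at most $\theta t^\omega$ on-policy replays, then round $t$ is $\delta$-calm.
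\item[(ii)] For all large $T$ with $R_{2T}\le T$: the rounds in $(T,2T]$ that are not $\delta$-calm are covered by $J\le CR_{2T}/T^\omega$ intervals, each of at most $CT^\omega$ rounds.
\end{enumerate}
\end{lemma}

While $\pi$ is greedy, the real steps evaluate $\pi$ and pull its entries toward $V^\pi$. Appendix~\ref{app:calm} turns this into a proof. We can now state the main result.

\begin{theorem}\label{thm:main}
The following hold almost surely, with a constant $c>0$ that depends only on the MDP, $\pi$, $\omega$ and $\eta$.
\begin{enumerate}
\item[(a)] If $\dmin>0$, every scheme that teaches $\pi$ satisfies
\[
\liminf_{T\to\infty}\frac{R_T}{E_T}\ \ge\ c^*:=\frac1{|A|}\sum_{(s,a)\in D}\mu(s)\,\frac{\max\{g(s,a),0\}}{d(s,a)}.
\]
Algorithm~\ref{alg} with $\tau\le \dmin/(8B)$ teaches $\pi$ with $R_T/E_T\to c^*$.

\item[(b)] If $\dmin<0$, every scheme that teaches $\pi$ satisfies $\limsup R_T/T^\kappa\ge c$, and even $\liminf R_T/T^\kappa\ge c$ when $\eta>\omega^2$. If $m>0$, algorithm~\ref{alg} with $\tau\le m/(8B)$ teaches $\pi$ with $R_T=O(T^\kappa)$.

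\item[(c)] If $m<0$, every scheme that teaches $\pi$ satisfies $\liminf R_T/T\ge c$. If $m^+>0$, algorithm~\ref{alg} with $\tau\le m^+/(8B)$ teaches $\pi$ with $R_T=O(T)$.
\end{enumerate}
In particular, a policy with $m\ne0$ can be taught with $o(T)$ replays if and only if $m>0$.
\end{theorem}

In (a), a real try of $x$ raises its entry by $g(x)$ step sizes on average, and a replay lowers it by at most $d(x)$ step sizes. The lower bound is proved pair by pair. Hence, when $c^*>0$, every scheme attaining $c^*$ divides its replays in proportion to the terms of the sum. The optimal priority of a pair is thus its visit rate times the ratio of its expected gain to its worst loss. The reward variance, used as the priority in \citep{safety}, does not enter.

To see the exponent in (b), suppose that $R$ replays are available up to time $T$. They can reduce the step size of a deviation to about $R^{-\omega}$, so a low value survives about $R^\omega$ exploratory steps. It must therefore be restored about $T^\eta/R^\omega$ times, at a cost of $T^\omega$ each time. This gives $R^{1+\omega}\approx T^{\eta+\omega}$. Also, it must be restored infinitely often, which forces $R\gtrsim T^\omega$ infinitely often. The proof is in appendices~\ref{app:lower} and~\ref{app:upper}.

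\section{The replay cost of safety}
\subsection{Risk-averse policies need sublinear replay}
A recursive criterion replaces the expectation in Bellman's equation by maps $\rho_x:\mathbb R^{Y(x)}\to\mathbb R$ with $\min f\le\rho_x(f)\le\max f$. We call it \emph{risk-averse} if also $\rho_x(f)\le\mathbb E_{q(\cdot|x)}f$. Examples are the minimum, the lower-tail CVaR, the risk-averse entropic and expectile criteria, and the mixture $(1-v)\mathbb E f+v\min f$.

\begin{theorem}\label{thm:safe}
Suppose that $Q^\rho(x)=\rho_x(z_{Q^\rho})$ for all $x$, and that $Q^\rho$ is $\pi$-greedy. Then $m^+>0$, so $\pi$ can be taught with $O(T)$ replays. If the criterion is risk-averse, then $m>0$, so $O(T^\kappa)$ replays suffice.
\end{theorem}

The proof, in appendix~\ref{app:safe}, compares $Q^\rho$ with $Q^-$, $V^+$ and $V^\pi$.

The target need not be known in advance. The analysis of algorithm~\ref{alg} ignores any finite number of initial rounds. So $\pi$ and $\tau$ may be replaced by estimates that eventually settle on $\pi$ and on an admissible tolerance. For nested CVaR with a unique optimum, for example, one can use the optimal policy of the empirical model. One then halves $\tau$ whenever the empirical value of $m$ lies in $(0,16B\tau)$. Both estimates settle because the empirical model converges.

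\subsection{Convergent replay can need linear cost}
In the middle regime, algorithm~\ref{alg} keeps the behavior stable while the table keeps moving. This cannot be avoided.

\begin{theorem}\label{thm:conv}
If $\dmin<0$, there is a deterministic $c>0$ with the following property. For any scheme that teaches $\pi$, almost surely on the event that the table converges along the sequence of all updates, $\liminf R_T/T\ge c$.
\end{theorem}

A limit with on-policy entries near $V^\pi$ would let some deviation overtake $\pi$, and any other limit takes linear replay to maintain. See appendix~\ref{app:conv}.

The hypothesis is easily met. If a deviation with $g(x)>0$ has a single possible outcome, then $d(x)=-g(x)<0$. A profitable deterministic move toward a risky region is such a deviation.

\section{Examples}
Consider first one state with two actions: a fair coin paying $0$ or $1$, and a sure payment $b$. If $b=0.4$ and the target is the sure payment, then $g=0.1$ and $d=0.4$, so the optimal cost is $(1+o(1))E_T/8$. If $b=0.6$ and the target is the coin, then $m=-0.1B$ and $m^+=0.4B$, so the cost is $\Theta(T)$. Both targets give up the same expected reward, but only the cautious one is cheap.

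In the second example the risk is delayed. There are two states, and $\gamma=1/2$. In state 1 both actions pay $1/3$: \emph{go} leads to state 2, and \emph{wait} leads to a uniformly random state. In state 2 both actions lead to state 1: \emph{bet} pays a fair coin in $\{0,1\}$, and \emph{pass} pays $0$. For $\rho(f)=\frac12\mathbb Ef+\frac12\min f$, substitution verifies that
\[
Q^\rho(\text{wait})=\tfrac{82}{132},\quad Q^\rho(\text{go})=\tfrac{81}{132},\quad
Q^\rho(\text{bet})=\tfrac{74}{132},\quad Q^\rho(\text{pass})=\tfrac{41}{132}.
\]
The safe policy is therefore $\pi=(\text{wait},\text{bet})$, with $V^\pi=(11/15,\,13/15)$. The table $Q^-$ equals $4/9$ in state 1 and $2/9$ in state 2. Hence $\dmin=-1/30$ and $m=13/45$.

Take $\omega=0.6$, the exponent used in the experiments of \citep{safety}, and $\eta=1/2$. The safe policy then costs $\Theta(T^{11/16})$ replays, although there are only $\Theta(\sqrt T)$ exploratory steps to counteract. Every scheme that teaches it with convergent Q-values needs $\Omega(T)$ replays.

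\section{Conclusions}
Replay can enforce a uniquely optimal risk-averse policy with a vanishing fraction of the updates. The optimal amount depends on whether one bad outcome is enough to discredit each deviation. When it is not, sublinear replay is incompatible with convergence of the Q-values.

We have not determined the exact cost in the boundary cases $\dmin=0$ and $m=0$, or which policies with $m^+\le0$ can be taught at all. Our results are asymptotic and use assumption~\ref{ass}. States that are reached only by exploration would have slower update rates and may give other exponents.

\begin{thebibliography}{99}\small
\bibitem{linearmdp} J.~E. Aguilar Escamilla, H.~Hong, J.~Li, H.~Zhao, X.~Zhang, S.~Hong and H.~Wang. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.
\bibitem{borkar} V.~S. Borkar. \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.
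\bibitem{stove} J.~Denrell and J.~G. March. Adaptation as information restriction: the hot stove effect. \emph{Organization Science}, 2001.
\bibitem{evendar} E.~Even-Dar and Y.~Mansour. Learning rates for Q-learning. \emph{JMLR}, 2003.
\bibitem{folk} D.~Fudenberg and E.~Maskin. The folk theorem in repeated games with discounting or with incomplete information. \emph{Econometrica}, 1986.
\bibitem{heger} M.~Heger. Consideration of risk in reinforcement learning. \emph{ICML}, 1994.
\bibitem{jun} K.-S. Jun, L.~Li, Y.~Ma and X.~Zhu. Adversarial attacks on stochastic bandits. \emph{NeurIPS}, 2018.
\bibitem{lin} L.-J. Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. \emph{Machine Learning}, 1992.
\bibitem{liulai} G.~Liu and L.~Lai. Provably efficient black-box action poisoning attacks against reinforcement learning. arXiv:2110.04471, 2021.
\bibitem{mihatsch} O.~Mihatsch and R.~Neuneier. Risk-sensitive reinforcement learning. \emph{Machine Learning}, 2002.
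\bibitem{selfselection} O.~Mir\'o L\'opez-Feliu and H.~van Hoof. Correcting within-group self-selection bias in prioritized replay. arXiv:2609.25297, 2026.
\bibitem{mnih} V.~Mnih et al. Human-level control through deep reinforcement learning. \emph{Nature}, 2015.
\bibitem{rakhsha} A.~Rakhsha, G.~Radanovic, R.~Devidze, X.~Zhu and A.~Singla. Policy teaching via environment poisoning: training-time adversarial attacks against reinforcement learning. arXiv:2003.12909, 2020.
\bibitem{rangi} A.~Rangi, H.~Xu, L.~Tran-Thanh and M.~Franceschetti. Understanding the limits of poisoning attacks in episodic reinforcement learning. arXiv:2208.13663, 2022.
\bibitem{rusz} A.~Ruszczy\'nski. Risk-averse dynamic programming for Markov decision processes. \emph{Mathematical Programming}, 2010.
\bibitem{schaul} T.~Schaul, J.~Quan, I.~Antonoglou and D.~Silver. Prioritized experience replay. \emph{ICLR}, 2016.
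\bibitem{ordering} I.~Shumailov et al. Manipulating SGD with data ordering attacks. \emph{NeurIPS}, 2021.
\bibitem{safety} L.~Szlak and O.~Shamir. Replay for safety. arXiv:2112.04229, 2021.
\bibitem{uniform} L.~Szlak and O.~Shamir. Convergence results for Q-learning with experience replay. arXiv:2112.04213, 2021.
\bibitem{tsitsiklis} J.~N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 1994.
\bibitem{tdim} X.~Zhang, S.~K. Bharti, Y.~Ma, A.~Singla and X.~Zhu. The sample complexity of teaching-by-reinforcement on Q-learning. \emph{AAAI}, 2021.
\bibitem{adaptive} X.~Zhang, Y.~Ma, A.~Singla and X.~Zhu. Adaptive reward-poisoning attacks against reinforcement learning. \emph{ICML}, 2020.
\end{thebibliography}

\section{Appendix}
\subsection{Preliminaries}\label{app:pre}
The letters $c,C$ denote deterministic positive constants that may change from line to line. The constants in $O(\cdot)$, the rates in $o(\cdot)$, and the thresholds meant by ``large'' and ``late'' may depend on the run.

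Write $U(s)=Q(s,\pi(s))$, and let $P_\pi$ be the transition matrix of $\pi$. For an interval $I$ of rounds, $N_I(x)$ and $R_I(x)$ count the real tries and the replays of $x$ in $I$. A subscript $T$ stands for $I=[1,T]$, where $T$ need not be an integer. The \emph{noise} of a real try of $x$ is $\xi=r+\gamma V^\pi(s')-Q^\pi(x)$. It is bounded and has conditional mean zero.

\paragraph{Comparison.} Let $F$ be a monotone map with $F(f+e)=Ff+\gamma e$ for constants $e$, and let $f^*$ be its fixed point. If $f\le Ff+\tau$, then $e=\max(f-f^*)$ satisfies $e\le\gamma e+\tau$. By this and the symmetric argument,
\begin{equation}\label{eq:comp}
f\le Ff+\tau\ \Rightarrow\ f\le f^*+\tau B,\qquad f\ge Ff-\tau\ \Rightarrow\ f\ge f^*-\tau B.
\end{equation}
This applies to the equations defining $Q^-$, $V^+$ and $V^\pi$. It gives $V^\pi\le V^+$, and so $m\le m^+$. If $\dmin>0$, the table $\bar Q(x)=\min_{y\in Y(x)}(r+\gamma V^\pi(s'))$ satisfies $\max_b\bar Q(s,b)\le V^\pi(s)$. Hence $\bar Q(x)\ge\min_yz_{\bar Q}(y)$, so $\bar Q\ge Q^-$ and $m\ge\dmin$.

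\paragraph{Summation by parts.} Let $u_1,\dots,u_{k+1}$ be the values of $Q(x)$ along $k$ consecutive updates of $x$, with step sizes $\alpha_1,\dots,\alpha_k$ and final count $n$. For any $\phi:[0,B]\to[0,B]$,
\begin{equation}\label{eq:parts}
\Big|\sum_{i=1}^k\frac{\phi(u_{i+1})-\phi(u_i)}{\alpha_i}\Big|\le Bn^\omega .
\end{equation}
Indeed, with $\alpha_0^{-1}=0$, the sum equals $\sum_i(\alpha_i^{-1}-\alpha_{i-1}^{-1})(\phi(u_{k+1})-\phi(u_i))$. The coefficients are nonnegative and add up to $n^\omega$.

\begin{lemma}\label{lem:data}
For any scheme, the following hold almost surely for every $\lambda>0$.
\begin{enumerate}
\item[(i)] Every pair is tried infinitely often.
\item[(ii)] Among tries $j,\dots,k$ of $x$, the number with outcome $y$ differs from $q(y|x)(k-j+1)$ by at most $\lambda(k-j+1)+O(\log 2k)$, uniformly in $j\le k$. The same bound holds for the absolute value of the sum of their noises. In particular, every possible transition is eventually stored.
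\item[(iii)] Uniformly over intervals $I\subset[1,T]$, the number of exploratory tries of $(s,a)$ in $I$ differs from $\Lambda=|A|^{-1}\sum_{t\in I}\epsilon_t\mathbf 1\{s_t=s\}$ by at most $\lambda\Lambda+O(\log 2T)$. In particular, there are $O(T^\eta)$ explorations in $[1,T]$, and $O(T^{\eta-1}|I|+\log T)$ in any interval $I\subset[T/2,2T]$.
\item[(iv)] Suppose that the scheme teaches $\pi$, and fix $h>0$. Uniformly over intervals $I\subset[T/2,2T]$ with $|I|\ge hT^\omega$, the transition $((s,\pi(s)),y)$ has frequency $\mu(s)q(y|s,\pi(s))+o(1)$ among the real steps of $I$. Moreover, $N_T(s,a)\sim\mu(s)E_T/|A|$ for $(s,a)\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $(s,a)$. Starting from $\{s\}$, repeatedly add every state from which all actions enter the current set with positive probability. If this stopped at a proper subset of $S$, some policy would never enter that subset from outside, contrary to assumption~\ref{ass}. So, given any history, $s$ is visited within $|S|$ rounds with probability at least $c$. Thus $(s,a)$ is tried in $[t,t+|S|)$ with conditional probability at least $c\,\epsilon_{t+|S|}$. These probabilities have infinite sum over disjoint blocks, and the conditional Borel--Cantelli lemma applies.

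(ii), (iii) Let $\chi_i\in\{0,1\}$ be adapted, with conditional means $p_i$. For $\lambda\in(0,1]$ we have $e^{\pm\lambda}-1\le\pm\lambda+\lambda^2$. Hence
\[
\exp\Big(\pm\lambda\sum_{i=j}^k(\chi_i-p_i)-\lambda^2\sum_{i=j}^kp_i\Big)
\]
has mean at most one, and exceeds $k^3$ with probability at most $k^{-3}$. By a union bound and Borel--Cantelli, for all large $k$ and all $j\le k$,
\[
\Big|\sum_{i=j}^k(\chi_i-p_i)\Big|\le\lambda\sum_{i=j}^kp_i+\frac3\lambda\log k .
\]
Apply this, for rational $\lambda$, to the outcome indicators of the successive tries of $x$ and to the indicators of exploratory tries. The noise is a fixed linear combination of centered outcome indicators.

(iv) By (iii), all but $o(|I|)$ real steps in $I$ follow $\pi$. Let $\nu$ be the empirical distribution of states in $I$. By (ii), the transition has frequency $\nu(s)q(y|s,\pi(s))+o(1)$. The numbers of arrivals at a state and departures from it differ by at most one, so $\nu P_\pi=\nu+o(1)$. Compactness and uniqueness of $\mu$ give $\nu=\mu+o(1)$. Summing over dyadic intervals shows that the visits to $s$ have density $\mu(s)$. Partial summation then gives $\sum_{t\le T}\epsilon_t\mathbf 1\{s_t=s\}\sim\mu(s)E_T$. All late tries of a deviation are exploratory, so (iii) gives the last claim.
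\end{proof}

From here on we work on the event of lemma~\ref{lem:data}.

\subsection{Proof of Lemma~\ref{lem:burst}}\label{app:burst}
\begin{proof}
Within each of Correct, Lower and Raise, entries move in one direction, and each replay moves an entry by at least $\tau$ times the step size. Entries are bounded and $\sum_n n^{-\omega}=\infty$, so these loops terminate. Harden terminates because it increases the counts. All counts are at most $t+R_t$, so each of Lower and Raise replays a given pair at most $(B/\tau)(t+R_t)^\omega$ times.

Suppose that all transitions are stored. When Lower ends, $Q(x)\le\min_yz_Q(y)+\tau$ for all $x$, so $Q\le Q^-+\tau B$ by \eqref{eq:comp}. Under this inequality the worst backup of $x$ is at most $Q^-(x)+\gamma\tau B$, so Harden preserves it. Raise does not change the deviations. When it ends,
\[
U(s)\ge\max_{y\in Y(s,\pi(s))}z_Q(y)-\tau\ge\max_{y\in Y(s,\pi(s))}\big(r+\gamma U(s')\big)-\tau,
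\]
so $U\ge V^+-\tau B$ by \eqref{eq:comp}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:calm}}\label{app:calm}
\begin{proof}
(i) We use a block argument from the ODE method \citep{borkar}. Let $\mu_0=\min_s\mu(s)$. Fix $h\in(0,\mu_0/4]$ and an integer $M$, both chosen below, and put $\theta=h^2$ and $K=(M+2)h$. In this part, $c$ and $C$ do not depend on $h$ or $M$.

Take $M+1$ consecutive blocks of $\lceil ht^\omega\rceil$ rounds, the last ending with round $t$. For large $t$ they lie in $[t-Kt^\omega,t]$. During these blocks the count of $(s,\pi(s))$ is at least $\mu_0t/4$, by lemma~\ref{lem:data}(iv), and at most $t+R_t\le2t$. It changes by $O(t^\omega)$. So its step sizes are all $(1+o(1))\beta_st^{-\omega}$, for some $\beta_s\in[1/2,4/\mu_0]$ that may depend on $t$.

Let $\Delta$ and $\Delta'$ be the values of $U-V^\pi$ at the start and end of a block. The block has at most $3ht^\omega$ on-policy updates, so $U$ moves by at most $Ch$ within it. Replays contribute at most $Ch^2$ to $\Delta'-\Delta$.

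At real steps the table is $\pi$-greedy, so the backup is $r+\gamma U(s')$. Replacing $U$ by its value at the start of the block changes the sum of the real increments by at most $Ch^2$. By lemma~\ref{lem:data}(iv) and Bellman's equation for $V^\pi$, for large $t$,
\[
\Big|\Delta'(s)-\Delta(s)-h\beta_s\mu(s)\big(\gamma (P_\pi\Delta)(s)-\Delta(s)\big)\Big|\le Ch^2 .
\]
Since $h\mu_0/2\le h\beta_s\mu(s)\le1$, this gives $\|\Delta'\|_\infty\le(1-ch)\|\Delta\|_\infty+Ch^2$. Throughout the last block, therefore,
\[
\|U-V^\pi\|_\infty\le B(1-ch)^M+Ch .
\]
Choose $h$ and then $M$ so that this is at most $\delta$.

(ii) Every $t\in(T,2T]$ has $R_t\le t$. Take the last such round $t$ that is not $\delta$-calm, remove $[t-Kt^\omega,t]$, and repeat. The removed intervals are disjoint, and by (i) each contains more than $\theta T^\omega$ replays.
\end{proof}

The intervals in (ii) contain at most $CR_{2T}$ rounds in total. The rest of $(T,2T]$ splits into at most $J+1$ \emph{calm intervals}. In particular,
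\begin{equation}\label{eq:linear}
\text{if only finitely many rounds are $\delta$-calm, then }\liminf R_T/T\ge c(\delta)>0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}\label{app:lower}
Fix any scheme that teaches $\pi$.

\paragraph{Part (a).} Fix $x=(s,a)\in D$ with $g=g(x)>0$, write $d=d(x)$, and let $0<\delta<g/3$. We claim that along any sequence $T\to\infty$ with $R_{2T}=O(T^\eta)$,
\begin{equation}\label{eq:window}
R_{(T,2T]}(x)\ge\frac{g-3\delta}{d+3\delta}\,N_{(T,2T]}(x)-o(T^\eta).
\end{equation}
Let $\phi(u)=\min\{u,V^\pi(s)+2\delta\}$. Consider an update $u\mapsto u'$ of $Q(x)$, with step size $\alpha$ and backup $z$, in a late $\delta$-calm round. Calmness gives $z\ge r+\gamma V^\pi(s')-\delta$.

If the update is real, then $u<U(s)\le V^\pi(s)+\delta$. Also $\alpha B\le\delta$, because the round is late. So $\phi$ fixes both $u$ and $u'$, and
\[
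\phi(u')-\phi(u)=\alpha(z-u)\ge\alpha(g+\xi-2\delta).
\]
If it is a replay, then $z\ge V^\pi(s)-d-\delta$ and $u'\ge(1-\alpha)\phi(u)+\alpha z$. Hence
\[
\phi(u')-\phi(u)\ge-\alpha(d+3\delta).
\]
The count of $x$ is $O(T^\eta)$. By \eqref{eq:parts} and lemma~\ref{lem:data}(ii), every calm interval $I$ satisfies
\[
(d+3\delta)R_I(x)\ge(g-3\delta)N_I(x)-O(T^{\eta\omega}).
\]
Here $J=O(T^{\eta-\omega})$, so the error terms add up to $O((1+T^{\eta-\omega})T^{\eta\omega})=o(T^\eta)$. By lemma~\ref{lem:data}(iii), the removed intervals contain $J\cdot O(T^{\omega+\eta-1}+\log T)=o(T^\eta)$ tries of $x$. This proves \eqref{eq:window}.

Now take any sequence along which $R_T/E_T$ is bounded. For fixed $k$, apply \eqref{eq:window} to the windows $(2^{-j}T,2^{1-j}T]$ with $1\le j\le k$. By lemma~\ref{lem:data}(iv), along this sequence,
\[
\liminf\frac{R_T(x)}{E_T}\ge(1-2^{-k\eta})\,\frac{\mu(s)}{|A|}\cdot\frac{g-3\delta}{d+3\delta}.
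\]
Let $k\to\infty$ and $\delta\to0$, and sum over $x$.

\paragraph{Part (b).} Choose $x=(s,a)$ with $d(x)=\dmin<0$. Put $\delta=-\dmin/4$ and $L=V^\pi(s)+3\delta$, and note that $L\le B$. In a $\delta$-calm round every backup of $x$ is at least $L$. So every update $u\mapsto u'$ of $Q(x)$, real or replayed, satisfies
\[
L-u'\le(1-\alpha)(L-u).
\]
At the start of a real step in a late calm round, $Q(x)<U(s)\le L-2\delta$. Hence, in any late interval of calm rounds, the updates of $x$ that precede the last real step satisfy $2\delta\le B\prod(1-\alpha)$. Therefore
\begin{equation}\label{eq:mass}
\sum\alpha\le\log\frac B{2\delta}.
\end{equation}
The step sizes of $x$ have infinite sum, so infinitely many rounds are not $\delta$-calm. By lemma~\ref{lem:calm}(i), $\limsup R_T/T^\omega\ge\theta$. This settles the case $\eta\le\omega^2$, in which $\kappa=\omega$.

Let $\eta>\omega^2$, so that $\kappa>\omega$ and $\kappa(1+\omega)=\eta+\omega$. Suppose that, for some $\zeta>0$, we have $R_{2T}\le\zeta T^\kappa$ for arbitrarily large $T$. For such $T$ the calm intervals cover at least $T/2$ rounds, and there are at most $C\zeta T^{\kappa-\omega}$ of them. One of them has at least $cT^{1-\kappa+\omega}/\zeta$ rounds. By lemma~\ref{lem:data}(iii) and (iv), it contains at least
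\[
cT^{\eta-\kappa+\omega}/\zeta=cT^{\kappa\omega}/\zeta
\]
tries of $x$ before its last real step. The count of $x$ is at most $O(T^\eta)+\zeta T^\kappa\le2\zeta T^\kappa$. So the step sizes of these tries sum to at least $c\,\zeta^{-1-\omega}$. By \eqref{eq:mass}, $\zeta$ is at least a deterministic positive constant. Thus $\liminf R_T/T^\kappa\ge c$.

\paragraph{Part (c).} Let $e=\max_x\limsup\,(Q^-(x)-Q(x))$, where the limit is along all updates. Every backup of $x$ is at least $Q^-(x)-\gamma e-o(1)$. The step sizes of $x$ have infinite sum, so $\liminf Q(x)\ge Q^-(x)-\gamma e$. Hence $e\le\gamma e$, which means $e\le0$.

Put $\delta=-m/2$, and choose $(s,a)\in D$ with $Q^-(s,a)=V^\pi(s)+2\delta$. At every late real step, $U(s)>Q(s,a)>V^\pi(s)+\delta$. So no late round is $\delta$-calm, and \eqref{eq:linear} applies. \qed

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}\label{app:upper}
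The hypotheses of the upper bound in (a) imply those in (b), which imply those in (c). We therefore begin with (c).

\paragraph{Part (c).} By lemma~\ref{lem:burst}, every late burst ends with
\[
G:=\min_{(s,a)\in D}\big(U(s)-Q(s,a)\big)\ge m^+-2\tau B\ge m^+/2 .
\]
A burst is run whenever Correct leaves $G\le0$. So the algorithm teaches $\pi$.

Consider $x\in D$, with count $n$ after $T$ rounds. It has had $O(T^\eta)$ real tries and at most $T^\kappa+1$ hardening replays. Each of these has $z_Q(y)-Q(x)\le B$. Every other update of $x$ has $z_Q(y)-Q(x)<-\tau$. By \eqref{eq:parts} with $\phi(u)=u$, there are $O(T^\kappa+n^\omega)$ such updates. Thus $n=O(T^\kappa+n^\omega)$, and
\begin{equation}\label{eq:off}
R_T(x)=O(T^\kappa)\qquad\text{for all }x\in D.
\end{equation}

Correct does not decrease $G$, and a real update with step size $\alpha$ decreases it by at most $B\alpha$. So the step sizes of the real updates between two late bursts sum to at least $m^+/(2B)$. The $j$th try of a pair has step size at most $j^{-\omega}$, so all real step sizes up to round $T$ sum to $O(T^{1-\omega})$. Hence there are $O(T^{1-\omega})$ bursts. By lemma~\ref{lem:burst} and \eqref{eq:off},
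\[
R_T=O\big(T^\kappa+T^{1-\omega}(T+R_T)^\omega\big).
\]
Since $\omega<1$, this implies $R_T=O(T)$. In particular, a burst in round $t$ makes $O(t^\omega)$ on-policy replays.

\paragraph{Part (b).} We first show that $U\ge V^\pi-m/4$ from the end of any late burst until the start of the next. In this period only real steps change $U$. As in \citep{tsitsiklis}, we split off the noise. Set $W=0$ at the end of the burst, and update $W(s)\leftarrow(1-\alpha)W(s)+\alpha\xi$ at each try of $(s,\pi(s))$.

After $k$ such tries, $W(s)=\sum_{j\le k}w_j\xi_j$, where $w_j=\alpha_j\prod_{i=j+1}^k(1-\alpha_i)$ and $\sum_jw_j\le1$. These tries have consecutive counts. If $\alpha_j=n^{-\omega}$, then
\[
\frac{w_{j+1}}{w_j}=\frac{n^\omega}{(n+1)^\omega-1}\ge1 .
\]
With $w_0=0$, write $W(s)=\sum_j(w_j-w_{j-1})\sum_{i=j}^k\xi_i$. Let $N$ be the total number of tries of the pair so far, so that $w_k\le N^{-\omega}$. Lemma~\ref{lem:data}(ii) gives $|W(s)|\le\lambda+O(N^{-\omega}\log 2N)$ for every $\lambda>0$. Hence $\|W\|_\infty\le m/(8B)$ throughout the period, if the burst is late enough.

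The vector $Z=U-V^\pi-W$ starts with all entries at least $-\tau B\ge-m/8$. Since $\max_bQ(s',b)\ge U(s')$, its updates satisfy
\[
Z_{\rm new}(s)\ge(1-\alpha)Z(s)+\alpha\gamma\Big(Z(s')-\frac m{8B}\Big).
\]
Because $\gamma(1+1/B)=\gamma(2-\gamma)\le1$, the bound $Z\ge-m/8$ is preserved. Thus $U\ge V^\pi-m/4$, as claimed.

After a late burst in round $t$, every deviation has $Q(s,a)\le V^\pi(s)-7m/8$. Some deviation must therefore rise by more than $m/2$ before the next burst. Only exploratory tries can raise it, each by at most $Bt^{-\kappa\omega}$. So, for consecutive late bursts in rounds $t<t'$,
\begin{equation}\label{eq:spacing}
[t,t')\text{ contains at least }\frac m{2B}\,t^{\kappa\omega}\text{ explorations.}
\end{equation}
It follows that $(T,2T]$ contains $O(1+T^{\eta-\kappa\omega})$ bursts. They make
\[
O(T^\omega+T^{\omega+\eta-\kappa\omega})=O(T^\kappa)
\]
on-policy replays. Summing over dyadic windows and adding \eqref{eq:off} gives $R_T=O(T^\kappa)$.

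\paragraph{Part (a).} We first show that there are finitely many bursts. Put $\delta=\dmin/4$ and take $K$ from lemma~\ref{lem:calm}, which applies because $R_t=o(t)$. Suppose that $t<t'$ are consecutive late bursts.

If $t'-t\le1+K(t')^\omega$, then by lemma~\ref{lem:data}(iii) the interval $[t,t')$ contains $O(t^{\omega+\eta-1}+\log t)$ explorations. This contradicts \eqref{eq:spacing}, since $\omega+\eta-1<\eta\omega<\kappa\omega$. So $t'-t>1+K(t')^\omega$, and round $t'-1$ is $\delta$-calm by lemma~\ref{lem:calm}(i). Thus $\|U-V^\pi\|_\infty\le\delta$ when Correct ends in round $t'$.

At that moment $G\le0$. Let $x=(s,a)$ attain $G$, so that $Q(x)=U(s)-G$. Every state satisfies $\max_bQ(s',b)\le V^\pi(s')+\delta-G$. The worst backup of $x$ is therefore at most
\[
V^\pi(s)-d(x)+\delta-G\le Q(x)-d(x)+2\delta<Q(x)-\tau .
\]
So Correct could not have ended, a contradiction.

After the last burst there are no on-policy replays, so $U\to V^\pi$ by lemma~\ref{lem:calm}(i). We have $G>0$ before each late real update. That update changes $G$ by $o(1)$, and Correct does not decrease $G$. Hence $\max_bQ(s,b)\to V^\pi(s)$ along all updates.

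Fix $x=(s,a)\in D$ and a rational $\delta>0$, and write $g_+=\max\{g(x),0\}$. Let $\psi$ equal $0$ below $V^\pi(s)-2\delta$, equal $1$ above $V^\pi(s)-\delta$, and be linear in between. Put $\phi(u)=\int_0^u\psi$. An update $u\mapsto u'$ of $Q(x)$ with backup $z$ satisfies
\[
\frac{\phi(u')-\phi(u)}{\alpha}\le\psi(u)(z-u)+\frac{\alpha B^2}{2\delta}.
\]
For a late replay, $u\ge U(s)$ and $z=V^\pi(s)-d(x)+o(1)$. So $\psi(u)=1$, and the right side is at most $-d(x)+o(1)$. For a real try, $z=V^\pi(s)+g(x)+\xi+o(1)$, and the right side is at most $\psi(u)\xi+g_++2\delta+o(1)$.

Indexed by the tries of $x$, the terms $\psi(u)\xi$ are bounded martingale differences. Their sum is therefore $o(N_T(x))$ almost surely. Now \eqref{eq:parts} gives
\[
d(x)R_T(x)\le(g_++2\delta)N_T(x)+o\big(N_T(x)+R_T(x)\big).
\]
Letting $\delta\to0$ yields $\limsup R_T(x)/N_T(x)\le g_+/d(x)$. By lemma~\ref{lem:data}(iv), $\limsup R_T/E_T\le c^*$, which matches the lower bound. \qed

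\subsection{Proof of Theorem~\ref{thm:safe}}\label{app:safe}
\begin{proof}
Put $V^\rho(s)=Q^\rho(s,\pi(s))=\max_bQ^\rho(s,b)$. Since $\rho_x\ge\min$, \eqref{eq:comp} gives $Q^\rho\ge Q^-$. Thus
\[
V^\rho(s)>Q^\rho(s,a)\ge Q^-(s,a)\qquad\text{for all }(s,a)\in D.
\]
Since $\rho_x\le\max$, \eqref{eq:comp} gives $V^\rho\le V^+$, so $m^+>0$. If $\rho_x\le\mathbb E$, it gives $V^\rho\le V^\pi$, so $m>0$. The replay bounds follow from theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
\begin{proof}
Put $\delta=-\dmin/4$, and suppose that the table converges. If infinitely many rounds were $\delta/2$-calm, the limit of $U$ would be within $\delta/2$ of $V^\pi$, and all late rounds would be $\delta$-calm. This contradicts \eqref{eq:mass}, because the step sizes of every pair have infinite sum. So only finitely many rounds are $\delta/2$-calm, and \eqref{eq:linear} applies.
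\end{proof}

\end{document}
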